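# Case Selection with a Fixed Similarity Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based learner can hold knowledge in its similarity measure or in its case-base. We ask how much can be PAC-learnt when the measure is fixed in advance and the learner only decides which of its training examples to keep. If it keeps them all, every measure needs exponentially many examples to learn a single literal on $\{0,1\}^N$. We show that selection removes this exponential cost. There is one metric under which every monomial, and indeed every decision list, is learnt to error $\epsilon$ under every distribution from $2^{O(\log^4 N/\epsilon)}$ examples. The construction applies to decision lists over any given set of features. We then show that selection cannot reach polynomial sample complexity. For every similarity measure whose ties are broken independently of the labels, some literal and some distribution require $N^{\Omega(\log\log N)}$ stored cases at error $N^{-1/6}$, however the cases are chosen. Adjusting the measure is therefore unnecessary for quasi-polynomial learning at any fixed accuracy, and necessary for polynomial PAC learning.

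## 1 Introduction

Griffiths and Bridge [GB95] model a case-based classifier as a pair $\langle CB,\sigma\rangle$, consisting of a case-base and a similarity measure, and study $\sigma$ as the inductive bias of the learner. Their algorithm $CB1(\sigma)$ stores every example, and with the Hamming measure it learns monomials poorly. Their better learners fit the measure to the target, following Wess and Globig [WG94]; see also [GB97]. This leaves open whether the measure *has* to be fitted. A well-designed fixed measure, together with a well-designed policy for retaining cases, might do as well.

Earlier work does not decide this question. The power of case selection under a fixed measure has been studied for identification in the limit [GL94] [GJLS97], where sample size is not at issue. The analyses of [AA91] and [LI93] concern particular measures and restricted distributions. Bounds for condensed nearest-neighbour rules [Har68] [GKN14] [KSW17] depend on the margin and dimension of the data, and give no subexponential guarantee on the Boolean cube. Results on nearest-neighbour representations [HLT20] [Ant26] allow the prototypes to be placed freely. A PAC learner has no such freedom, since its cases come from a distribution that an adversary may choose after seeing the measure.

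We prove two main results.

- For every set $F$ of Boolean features there is a metric under which case selection learns all decision lists over $F$ from $2^{O(\epsilon^{-1}\log^3N\log(N|F|))}\log(2/\delta)$ examples (Theorem 4.5 and Corollary 4.6).
- For every similarity measure, symmetric or not, case selection needs $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ examples to learn single literals once $N\ge\epsilon^{-6}$ (Theorem 5.6).

To our knowledge, these are the first subexponential distribution-free upper bound for monomials under any fixed measure, and the first superpolynomial lower bound for monomials that holds for all measures and all selection policies together.

Section 2 gives the notation. Section 3 defines selective learning and reduces it to a question about small case-bases. Sections 4 and 5 prove the upper and lower bounds, and §6 discusses what remains open.

## 2 Definitions

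The example space is $D_N=\{0,1\}^N$, and $B_N$ is the set of Boolean functions on it. As in [GB95], $M_N$ is the set of monomials and $M_{N,1}$ the set of single literals. We write $\log$ for $\log_2$.

Let $F\subseteq B_N$ be non-empty. A *decision list* over $F$ [Riv87] is a sequence of rules $(\phi_1,c_1),\ldots,(\phi_s,c_s)$. Each $c_i$ is a bit, the tests $\phi_1,\ldots,\phi_{s-1}$ are distinct members of $F$, and $\phi_s$ is the default test, which is always true. The value of the list at $x$ is $c_i$ for the first $i$ with $\phi_i(x)=1$. The class of these functions is $DL(F)$. When $F$ is the set of literals, $M_N\subseteq DL(F)$.

**Definition 2.1 Similarity Measure.** *A similarity measure is a function $\sigma:D_N\times D_N\to[0,1]$ such that $\sigma(x,\cdot)$ is injective for each $x$. The query $x$ prefers $y$ to $z$ if $\sigma(x,y)>\sigma(x,z)$.*

Any measure with ties takes this form once its ties are broken by a fixed priority order. In [GB95], ties are resolved in favour of negative cases. The measure of §4 has no ties, so the upper bound holds under either convention. The lower bounds are claimed only for Definition 2.1.

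Given a target $t\in B_N$, we identify a case-base with a non-empty set $B\subseteq D_N$, labelled by $t$. Its hypothesis $h_B$ gives $x$ the label of the member of $B$ that $x$ most prefers.

### 2.1 PAC Learning

For a distribution $\mu$ on $D_N$, put $er_\mu(h,t)=\mu\{x\mid h(x)\ne t(x)\}$.

**Definition 2.2 Sample Complexity.** *The sample complexity of a learner for a class $C$ is the least $m$ such that, for all $t\in C$ and all $\mu$, its hypothesis on $m$ independent examples has error $<\epsilon$ with probability $>1-\delta$.*

We use the following standard bounds. Let $S$ be a sum of independent indicators. If $\mathbb ES\le s$, then $\Pr[S\ge2s]\le e^{-s/3}$. If $\mathbb ES\ge s$, then $\Pr[S\le s/2]\le e^{-s/8}$. A sum of $j$ fair bits exceeds $(\frac12+\eta)j$ with probability at most $e^{-2\eta^2j}$, and symmetrically.

## 3 Selective Case-Based Learning

**Definition 3.1 Selective Learner.** *A selective learner with measure $\sigma$ is any procedure that outputs $h_B$, where $B$ is a non-empty set of descriptions from its training sample.*

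This covers $CB1(\sigma)$, IB2 [AKA91], and every condensing or editing rule that leaves the retained examples unaltered.

**Definition 3.2 Case Complexity.** *The case complexity $b_\sigma(C,\epsilon)$ is the least $b$ such that, for all $t\in C$ and all $\mu$, some $B\subseteq\operatorname{supp}\mu$ has $|B|\le b$ and $er_\mu(h_B,t)\le\epsilon$. It is infinite if there is no such $b$.*

**Definition 3.3 The Learning Algorithm $CB3(\sigma)$.** *With $b=b_\sigma(C,\epsilon/2)$:*

```
for each set B of between 1 and b descriptions from the sample do
    count the training examples misclassified by h_B
output an h_B with the least count
```

**Proposition 3.1** *Every selective learner for $C$ with measure $\sigma$ has sample complexity at least $b_\sigma(C,\epsilon)$. The sample complexity of $CB3(\sigma)$ is at most $\lceil 8\epsilon^{-1}(N\,b_\sigma(C,\epsilon/2)+\ln(1/\delta))\rceil$.*

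**Proof:** A successful run on $m$ examples exhibits a suitable $B$ with $|B|\le m$. The second claim is the Occam argument of [BEHW87]. Definition 3.2, applied to the empirical distribution, shows that $CB3$ attains empirical error at most $\epsilon/2$. For a fixed target there are at most $2^{Nb}$ candidate hypotheses. One with true error at least $\epsilon$ has empirical error at most $\epsilon/2$ with probability at most $e^{-\epsilon m/8}$. A union bound finishes the proof. □

The following simple form of the curse of dimensionality is our baseline.

**Proposition 3.2** *For every $\sigma$, the sample complexity of $CB1(\sigma)$ for $M_{N,1}$ at $\epsilon=\delta=1/16$ exceeds $e^{N/8}/2$.*

**Proof:** Let $\mu$ be uniform and $m\le e^{N/8}/2$. With probability at least $1/2$, a random query differs from every stored case in at least $N/4$ bits. The retrieved case does not depend on the target. Averaging over the targets $x\mapsto x_i$, one of them has expected error at least $1/8$. The PAC guarantee would make it less than $\epsilon+\delta=1/8$. □

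## 4 A Fixed Metric for Decision Lists

Our measure ranks cases first by the length of the prefix that they share with the query. This confines each part of the case-base to its own region of $D_N$. The remaining freedom in the ranking is used to let a small set of cases evaluate a decision list.

One might try to make each case stand for one fixed rule. The adversary could then leave the required rules out of the distribution. We therefore let the rule that a case stands for depend on a *key* computed from the query, and route different keys to different cases. There are so many possible routings that the adversary cannot obstruct them all. The use of a few free bits to convey a message through a string that is otherwise beyond our control is reminiscent of coding for defective memories [KT74].

We assume that $N\ge2$ is a power of two; other values are handled by appending zeros. Put $p=(|F|+1)^2$, let $L=2^\ell$ be the least power of two with $L\ge(4N^2p)^8$, and put

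$$k=384\ell,\qquad T=6N^2,\qquad Q=2p^2(N+1)^{k+\ell}.$$

The *keys* are the numbers $1,\ldots,L$. A *mode* is a pair $(\phi,j)$, where $\phi$ is a member of $F$ or the default test, and $1\le j\le|F|+1$. There are $p$ modes. The *score* of $(\phi,j)$ at $x$ is $j\phi(x)$. Giving the $i$-th rule of a list of length $s$ the mode $(\phi_i,s+1-i)$ makes the first applicable rule the unique rule of highest score.

### 4.1 Ordering the Strings in a Window

Every string is regarded as a prefix and an extension of itself.

**Definition 4.1 Code.** *A code of length $\Delta$ assigns to each key $\kappa$ a mask in $\{0,1\}^\Delta$, a set of strings of length $<\Delta$ called stops, and a mode for every string in $\{0,1\}^\Delta$.*

*For a query $x$, the order $\prec_{\kappa,x}$ compares distinct $z,z'\in\{0,1\}^\Delta$, with longest common prefix $w$, as follows.*

1. *If no prefix of $w$ is a stop, the string that agrees with the mask at position $|w|+1$ comes first.*
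2. *Otherwise, the string whose mode has the higher score at $x$ comes first. Equal scores are ordered lexicographically.*

This is a linear order. The binary tree is traversed as the mask directs, and at the first stop on a branch all the strings below it are sorted by score.

**Definition 4.2 Skeleton and Frame.** *A skeleton of height $j$ is a family of strings $w_\alpha$, indexed by $\alpha\in\{0,1\}^{\le j}$, such that $w_{\alpha0}$ extends $w_\alpha0$ and $w_{\alpha1}$ extends $w_\alpha1$ whenever $|\alpha|<j$. Its leaves are the $w_\alpha$ with $|\alpha|=j$.*

*A frame is a skeleton of height $k+\ell$ with a bunch at each leaf. A bunch consists of $2p^2$ distinct strings of length $\Delta$ extending the leaf, half labelled 0 and half labelled 1.*

**Proposition 4.1** *For each $\Delta\le N$ there is a code with the following property. Given any frame and any $f\in DL(F)$, there are a set $B$ of at most $Lp$ strings from the bunches and a set $E$ of at most $L/N$ keys such that, for all $\kappa\notin E$ and all $x\in D_N$, the first member of $B$ under $\prec_{\kappa,x}$ has label $f(x)$.*

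**Proof: a) Choice of the code.** Choose masks and modes uniformly, and make each string a stop for each key with probability $L^{-1/2}$, all independently. Given a frame and $\alpha\in\{0,1\}^k$, call $\kappa$ *good for $\alpha$* if the following hold.

1. Among the $k$ positions $|w_{\alpha'}|+1$, where $\alpha'$ is a proper prefix of $\alpha$, the mask of $\kappa$ differs from that of each smaller key in at least $k/4$ places.
2. No proper prefix of $w_\alpha$ is a stop for $\kappa$.
3. Some leaf below $w_\alpha$ is a stop for $\kappa$, and under $\kappa$ every mode occurs with each label in its bunch.

We bound the number of failing keys simultaneously for all frames and all $\alpha$.

For (1), fix the $k$ positions. Given the earlier masks, a key fails with probability at most $Le^{-k/8}\le L^{-2}$. Hence $2N$ or more keys fail with probability at most $L^{-2N}$. There are at most $2^N$ sets of positions.

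For (2), fix $w_\alpha$. Keys fail independently, each with probability at most $NL^{-1/2}$. Hence $2N\sqrt L$ or more fail with probability at most $e^{-N\sqrt L/3}$. There are fewer than $2^N$ choices of $w_\alpha$.

For (3), fix the $L$ leaves below $w_\alpha$ and their labelled bunches. There are at most $2^{3Np^2L}$ choices. A leaf satisfies (3) for a key with probability at least $L^{-1/2}(1-2pe^{-p})\ge L^{-1/2}/2$, independently over leaves and keys. So a specified set of at least $8Np^2\sqrt L$ keys all fail with probability at most $e^{-4Np^2L}$. There are $2^L$ sets of keys.

The three union bounds sum to less than 1. We may therefore fix a code such that, for every frame and every $\alpha$, the fraction of keys not good for $\alpha$ is at most $\gamma=9Np^2L^{-1/2}$.

**b) Routing the keys.** Fix a frame and put $\rho=1/48$. Independently declare each index $\alpha$ of length $<k$ *open* with probability $\rho$. If it is not open, give it a uniformly random direction. Each key walks from the empty index. At an open $\alpha$ it follows its mask at position $|w_\alpha|+1$, and elsewhere it follows the given direction. Let it end at $\alpha(\kappa)\in\{0,1\}^k$, and let $P_\kappa$ be the law of this endpoint.

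Each step agrees with the mask with probability $(1+\rho)/2$, so $\sum_\alpha P_\kappa(\alpha)^2=2^{-k}(1+\rho^2)^k$. By the Cauchy–Schwarz inequality, a uniformly random key is not good for its endpoint with probability

$$\frac1L\sum_{(\kappa,\alpha)\text{ not good}}P_\kappa(\alpha)\le\sqrt{\gamma(1+\rho^2)^k}\le3p\sqrt N\,L^{-1/8}. \tag{1}$$

Here we used $(1+\rho^2)^k\le e^{\ell/6}\le L^{1/4}$.

Now consider two keys at the same index. If their mask bits differ, both enter a specified child with probability $(1-\rho)/2$. If the bits agree, the keys stay together. The probability that both end at $\alpha$ is therefore $(1-\rho)^{d(\alpha)}P'(\alpha)$, where $d(\alpha)$ counts the differing mask bits along the route and $P'$ is a probability distribution. By condition (1), they share an endpoint for which both are good with probability at most $(1-\rho)^{k/4}\le L^{-2}$.

Call a key *successful* if it is good for its endpoint and no other key good for that endpoint ends there. The expected fraction of unsuccessful keys is at most $3p\sqrt N L^{-1/8}+1/L\le1/N$. Fix a routing that attains this bound, and let $E$ be its set of unsuccessful keys.

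**c) Choice of the cases.** For each successful $\kappa$, take a leaf supplied by condition (3) for $\alpha(\kappa)$. From its bunch put into $B$ one string for each rule of $f$, having that rule's mode and label.

The routes of two successful keys part at an open index, where each follows its own mask. By condition (2), the strings chosen for $\kappa$ therefore precede all the others under $\prec_{\kappa,x}$. They lie below a stop for $\kappa$, so among themselves they are ordered by score. The first of them has label $f(x)$. □

Skeletons are supplied by the usual counting argument for the rank of a tree (cf. [EH89]).

**Proposition 4.2** *Let $W$ be a set of at least $2p^2(N+1)^j$ strings, all of the same length $\le N$. There is a skeleton of height $j$ each of whose leaves is a prefix of at least $2p^2$ members of $W$.*

**Proof:** We use induction on $j$, the case $j=0$ being trivial. Call a string *heavy* if it is a prefix of at least $2p^2(N+1)^{j-1}$ members of $W$. If some $w$ has two heavy children, take $w$ as the root and apply the inductive hypothesis to the suffixes below each child. Otherwise the heavy strings form a path. At most $N+1$ subtrees hang from this path, none has a heavy root, and together they cover $W$. This contradicts the size of $W$. □

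### 4.2 The Similarity Measure

For $1\le d<N$, let $2^{r(d)}$ be the largest power of two dividing $d$, and put $d^+=d+2^{r(d)}$. The *window* of $d$ is $J(d)=\{d+1,\ldots,d^+\}$. Let $ch(\lambda)$ consist of those terms of $\lambda,\lambda^+,\lambda^{++},\ldots$ that are less than $N$. This is the familiar dyadic decomposition of an interval. Since $d^+$ is the next multiple of $2^{r(d)}$, and is an even multiple of it, we have:

- **(W1)** The windows $J(d)$ with $d\in ch(\lambda)$ partition $\{\lambda+1,\ldots,N\}$, and there are at most $\log N$ of them.
- **(W2)** If $d\in ch(\lambda)$ and $\lambda\le\lambda'\le d$, then $d\in ch(\lambda')$.
- **(W3)** If $d<d'<d^+$, then $r(d')<r(d)$ and $J(d')\subseteq J(d)$.

**Proposition 4.3** *There is a function assigning a key $\kappa(x,u)$ to each $x\in D_N$ and each string $u$ of length $<N$, with the following property. Let $u_1,\ldots,u_T$ be distinct strings, and let $E_1,\ldots,E_T$ be sets of at most $L/N$ keys. Then fewer than $2LT$ queries $x$ have $\kappa(x,u_j)\in E_j$ for more than $2T/N$ values of $j$.*

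**Proof:** Choose the function uniformly at random. For fixed $u_j$ and $E_j$, each query offends independently with probability at most $e^{-T/(3N)}=e^{-2N}$. The property therefore fails with probability at most $2^{(N+L)T}(2^Ne^{-2N})^{2LT}<1$. □

Fix this function, and fix a code from Proposition 4.1 for each window length. For $x\ne y$, let $\lambda(x,y)$ be the first position at which they differ.

**Definition 4.3 The Measure $\sigma_F$.** *For each $x$ and each $\lambda$ with $x_\lambda=0$, order the set $\{y\mid\lambda(x,y)=\lambda\}$ as follows. Two of its members first differ within some window $J(d)$, $d\in ch(\lambda)$. Let $u$ be their common prefix of length $d$, and compare their restrictions to $J(d)$ by $\prec_{\kappa(x,u),x}$.*

*Choose values $\sigma_F(x,y)=\sigma_F(y,x)$ in the interval $((\lambda-1)/N,\lambda/N)$, decreasing along this order, and distinct for distinct unordered pairs. Put $\sigma_F(x,x)=1$.*

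Each unordered pair receives its value exactly once, from its lexicographically smaller member. The distance $2-\sigma_F(x,y)$ between distinct points lies in $[1,2]$. It is thus a metric, and it has the same nearest neighbours as $\sigma_F$. It depends only on $N$ and $F$.

### 4.3 Selecting the Case-Base

Fix $t\in B_N$, $f\in DL(F)$ and a distribution $\mu$ with support $A$. Write $[v]$ for the set of points extending the string $v$.

**Definition 4.4 Mixed and Wide Strings.** *A string $v$ is mixed if $t$ takes both values on $A\cap[v]$. A string $u$ with $1\le|u|<N$ is wide if, for some $d\in J(|u|)$, it has at least $Q$ mixed extensions of length $d$.*

**Proposition 4.4** *Let $u_1,\ldots,u_T$ be distinct wide extensions of $v$, all of the same length $d\in ch(|v|+1)$. There are case-bases $B_j\subseteq A\cap[u_j]$, each of size at most $Lp$, and fewer than $2LT$ exceptional points, with the following property. If $x\in[v]$ is not exceptional and lexicographically precedes every $[u_j]$, then $h_{B_j}(x)=f(x)$ for all but at most $2T/N$ values of $j$.*

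**Proof:** Take $Q$ mixed extensions of $u_j$ as in Definition 4.4, remove the prefix $u_j$, and apply Proposition 4.2. Below each leaf, extend $p^2$ of these mixed strings to negative points of $A$, and $p^2$ others to positive points. The restrictions of these points to $J(d)$ are distinct and form a frame. Proposition 4.1 gives $B_j$ and $E_j$, and Proposition 4.3 gives the exceptional points.

For $x$ as stated, all $y\in B_j$ have the same value $\lambda=\lambda(x,y)$, with $|v|<\lambda\le d$ and $x_\lambda=0$. By (W2), $d\in ch(\lambda)$. So $x$ ranks $B_j$ by $\prec_{\kappa(x,u_j),x}$, and $h_{B_j}(x)=f(x)$ unless $\kappa(x,u_j)\in E_j$. □

**Theorem 4.5 Case Complexity of $\sigma_F$.** *For every $t\in B_N$, $f\in DL(F)$, distribution $\mu$ and $0<\epsilon<1$, there is a case-base $B\subseteq\operatorname{supp}\mu$ such that, under $\sigma_F$,*

$$er_\mu(h_B,t)\le er_\mu(f,t)+\epsilon\qquad\text{and}\qquad\log|B|=O\big(\epsilon^{-1}\log^3N\,\log(N|F|)\big).$$

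**Proof:** If $\epsilon<4/N$, take $B=A$. Otherwise we build successively finer partitions of $D_N$ into cells $[v]$, starting with a single cell.

**a) One round of refinement.** In each mixed cell $[v]$, mark the following strings.

1. For each $d\in ch(|v|+1)$, mark the $T$ lexicographically last wide extensions of $v$ of length $d$, or all of them if there are fewer.
2. Mark both children of every mixed extension of $v$ that has no wide prefix with length in $ch(|v|+1)$.
3. Suppose that step 1 marked a full family of $T$ strings for at least one $d$. Among these families, *select* one for which the least point of $\bigcup_j[u_j]$ is greatest, and call that point $z_v$. Mark the exceptional points in $[v]$ given by Proposition 4.4 for the selected family.

Subdivide the cells as little as possible so that $[w]$ is a union of cells for every marked $w$. Each mark adds at most $N$ cells.

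By (W1) and Definition 4.4, step 2 concerns at most $2Q^{\log N}$ mixed strings of each length. So a cell receives at most $T\log N+4NQ^{\log N}+2LT$ marks. A round therefore multiplies the number of cells by at most a factor $\Gamma$, where

$$\log\Gamma=O(\log^2N\,\log(N|F|)). \tag{2}$$

**b) Each point is neglected in few rounds.** Let $x\in A$ lie in a mixed cell $[v]$. Call $x$ *served* if the cell has a selected family, $x$ precedes $z_v$, and $x$ is not exceptional. Otherwise call it *neglected*. The *anchor* of $x$ is its longest wide prefix with length in $ch(|v|+1)$, if it has one.

If the anchor exists and is not marked in step 1, then $x$ precedes a full marked family, and hence precedes $z_v$. So a neglected point is exceptional, or has no anchor, or has a marked anchor. In the first two cases, step 3 or step 2 ensures that its cell is never mixed again.

In the third case, let $u$ be the anchor. All later cells containing $x$ lie within $[u]$, so any later anchor $u'$ is longer than $u$. Suppose that $|u'|\ge|u|^+$. Then $d\le|u'|<d^+$ for some $d\in ch(|v|+1)$ with $d>|u|$. Since $u'$ is wide, (W3) shows that the prefix of $x$ of length $d$ is wide. This contradicts the choice of $u$. Hence $|u|<|u'|<|u|^+$, and $r(|u'|)<r(|u|)$.

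Since $r$ takes only $\log N$ values, each point is neglected in at most $\log N+1$ rounds. Among the first $\lceil2(\log N+1)/\epsilon\rceil$ rounds, there is therefore one in which the neglected points have mass at most $\epsilon/2$.

**c) The case-base.** Use the partition at the start of that round. In each unmixed cell that meets $A$, store one point of $A$. In each cell with a selected family, store the $B_j$ that disagrees with $f$ on the least mass of served points. By averaging in Proposition 4.4, this is at most a fraction $2/N$ of their mass.

A query prefers every point of its own cell to every point outside it. So points of $A$ in unmixed cells are classified correctly, and served points are classified by their own $B_j$. The total error is at most $er_\mu(f,t)+2/N+\epsilon/2$. Each cell contributes at most $Lp$ cases, so (2) gives the bound on $|B|$. □

### 4.4 Sample Complexity of $CB3(\sigma_F)$

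**Corollary 4.6** *$CB3(\sigma_F)$ learns $DL(F)$ with sample complexity $2^{O(\epsilon^{-1}\log^3N\log(N|F|))}\log(2/\delta)$. In particular, one fixed metric suffices to learn $M_N$ from $2^{O(\epsilon^{-1}\log^4N)}\log(2/\delta)$ examples.*

**Proof:** Take $f=t$ in Theorem 4.5 and apply Proposition 3.1. □

If $F$ consists of the conjunctions of at most $j$ literals, the exponent is $O(j\epsilon^{-1}\log^4N)$. This class of lists contains $j$-CNF and $j$-DNF [Riv87], and all decision trees with at most $2^j$ leaves [Blu92]. Decision trees of polynomial size are thus also learnt, at any fixed accuracy, from quasi-polynomially many examples.

## 5 A Lower Bound for Every Similarity Measure

In §4, storing an awkward point forces the surrounding cell to be subdivided, and the new cells have awkward points of their own. We now show that some such effect is unavoidable. We build a tree with a group of points at each node. A case-base that meets all the groups above a node must either meet that node's group or misclassify one of its members. The main difficulty is to make the tree superpolynomially larger than its groups.

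Fix $\sigma$. Let $K$ be a sufficiently large power of two, and assume until §5.4 that $N=K^{12}$. Let $\Lambda=2^{r_0}$ be the largest power of two not exceeding $(\ln K)^{1/3}$, and put

$$n=\lceil e^{2\Lambda}\rceil,\qquad k_0=48\log K,\qquad\gamma=2^{-K}.$$

Then $n=K^{o(1)}$ and $r_0=\Theta(\log\log K)$. The tree will have depth at most $n$.

**Proposition 5.1** *There is a set $X\subseteq D_N$ of size $2^{K^6/4}$ in which any two points differ in at least $N/4$ bits, and any $k_0$ points all agree on fewer than $K^6$ bits.*

**Proof:** Independent uniform points fail with probability at most $|X|^2e^{-N/8}+|X|^{k_0}N^{K^6}2^{-(k_0-1)K^6}<1$. □

All points below are taken from $X$.

### 5.1 Stars

**Definition 5.1 Star.** *A star consists of three centres and a set $A$ of $2^K$ further points, such that each $x\in A$ prefers all three centres to every other point of $A$.*

**Proposition 5.2** *If there is a star, then $b_\sigma(M_{N,1},\epsilon)>2^{K/5}$ for all $\epsilon<1/8$.*

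**Proof:** A sequence of $m$ distinct numbers has a monotone subsequence of length at least $\sqrt m$ [ES35]. Two applications give $2^{K/4}$ points of $A$ on which the orders of the three centres are equal or opposite. Two centres $z,z'$ therefore order these points identically. Keep half of the points, all with the same preference between $z$ and $z'$, and form as many disjoint sets of size $k_0$ from them as possible.

By Proposition 5.1, some bit $i$ distinguishes $z$ from $z'$ and is non-constant on at least half of these sets. Take the target $x\mapsto x_i$. Choose one positive and one negative point from each such set, obtaining a balanced set $A'$ with $|A'|\ge4\cdot2^{K/5}$. Give $z$ and $z'$ mass $1/4$ each, and spread the rest uniformly on $A'$.

If $B$ contains neither centre, the two centres receive the same label. If it contains a centre, all points of $A'\setminus B$ receive the same label. When $|B|\le|A'|/4$, the error is at least $1/8$ in either case. □

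Until §5.4 we assume that there is no star.

### 5.2 Groups and Schedules

**Definition 5.2 Schedule.** *A group is a set of $K$ points. A schedule for a group $G$ is a list of disjoint subsets of $X\setminus G$, called items. Each item $I$ has a set of witnesses in $G$, and each witness of $I$ prefers every point of $I$ to every point of the later items.*

Suppose that the items are singletons and $B$ is a non-empty set of scheduled points. Then the first point of $B$ in the list is the nearest neighbour in $B$ of all its witnesses. If those witnesses include both labels, one of them is misclassified.

Shrinking or deleting items preserves a schedule. Items can also be split. Call two disjoint sets *separated* by a set $Z$ if each member of $Z$ prefers all of one to all of the other.

**Definition 5.3 The $\theta$-Rule.** *Let $I',I''\subseteq I$ be separated by $G$, and let a fraction $q$ of the witnesses of $I$ prefer $I'$. The $\theta$-rule replaces $I$ as follows.*

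1. *If $q\ge\theta$, list $I'$ with the witnesses that prefer it, and then $I''$ with all the witnesses of $I$.*
2. *If $q<\theta$, list $I''$ with the witnesses that prefer it, and then $I'$ with all the witnesses of $I$.*

The result is again a schedule. The item $I'$ retains at least a fraction $\theta$ of the witnesses, and $I''$ at least a fraction $1-\theta$.

Every set $I$ has two subsets of size $\lfloor2^{-|Z|-1}|I|\rfloor$ that are separated by $Z$. To see this, start with two disjoint halves of $I$. In any order, the first half of one of them precedes the second half of the other. Pass to these halves, once for each member of $Z$.

In the next two propositions we are given at most $2n$ groups, each with a schedule. Their union $Z$ has at most $K^2$ points.

**Proposition 5.3** *Suppose that $C$ is an item of every schedule, with at least $K^{0.8}$ witnesses in each, and that $|C|\ge2^{K^3}$. Then $C$ can be replaced, in all the schedules, by the same $K$ singletons, each with at least $k_0$ witnesses.*

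**Proof:** Split $C$ recursively into subsets separated by $Z$, to depth $d=\log(2K)$, using the $\frac12$-rule. The $2K$ final sets are non-empty. For a given group, each split has one designated side that may lose up to half of the witnesses, while the other side loses none. A uniformly random branch takes the designated side more than $0.6d$ times with probability at most $e^{-0.02d}$.

Since $2ne^{-0.02d}\le1/2$, at least $K$ final sets retain at least $K^{0.8}(2K)^{-0.6}\ge k_0$ witnesses in every group. Keep one point from each of $K$ such sets. □

**Proposition 5.4 Installing a Group.** *Let $Y,Y'$ be disjoint sets of at least $2^{K^5}$ points, both disjoint from $Z$. Suppose that $Y$ is an item of every schedule, with at least $K^{0.9}$ witnesses in each. Let $E\subseteq Y\times Y'$ have density $\eta$. Then there are a group $G\subseteq Y$ and sets $R\subseteq Y\setminus G$ and $R'\subseteq Y'$, of relative size $2^{-O(K^4)}$, such that:*

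1. *In each given schedule, $Y$ can be replaced by the singletons of $G$, with at least $k_0$ witnesses each, and by $R$, which retains at least a fraction $1-1/n$ of the witnesses of $Y$.*
2. *$G$ has a schedule whose items are $R$, $R'$ and the singletons of $Z$, with at least $K/3$ witnesses each.*
3. *In $R\times R'$, the pairs $(x,y)$ that lie in $E$, or for which $x$ prefers $y$ to some point of $G$, have density at most $4(\eta+2\gamma)$.*

**Proof: a) Near pairs are rare.** Put $s=3/\gamma$ and $\beta=1/(5s^32^K)$. For $x\in Y$, let $U(x)$ consist of the $\lceil\beta|Y|\rceil$ points of $Y\setminus\{x\}$ that $x$ most prefers. Say that $y\in Y'$ is *near* $x$ if $x$ prefers $y$ to some point of $U(x)$.

Suppose that $s$ points of $Y'$ are each near at least $\gamma|Y|$ points of $Y$. On average at least three of them are near a given $x$. Since $\binom j3\ge j-2$, some three of them are all near each point of a set of size at least $|Y|/s^3$. On this set, join $x$ to the members of $U(x)$. The graph has average degree at most $2\lceil\beta|Y|\rceil$, so by Turán's theorem it has an independent set of size at least $1/(5\beta s^3)=2^K$. Together with the three points, this gives a star.

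As there is no star, near pairs have density at most $\gamma+s/|Y'|\le2\gamma$ in $Y\times Y'$.

**b) A group for each $x$.** For each $z\in Z$, cut $Y$ into at most $4K^2/\beta$ intervals in the order of $z$, each of relative size at most $\beta/(2K^2)$. A *box* is an intersection of one interval for each $z$. There are $2^{O(K^3)}$ boxes.

At least half of $U(x)$ shares no interval with $x$. By the pigeonhole principle, this part of $U(x)$ contains a set $C(x)$ of size $2^{-O(K^3)}|Y|$ that lies in one box, and whose members all order $Z$ in the same way. Random sampling, with a Chernoff bound and a union bound over $x$, gives a set $C_0\subseteq Y$ of size $2^{O(K^3)}$ that meets every $C(x)$ in at least $2^{K^3}$ points.

For $x\notin C_0$, let $I'=C(x)\cap C_0$, and let $I''$ be the box of $x$ with $C_0$ removed. These sets are separated by $Z$. Apply the $\frac1n$-rule to them, and then apply Proposition 5.3 to $I'$, which has at least $K^{0.9}/n\ge K^{0.8}$ witnesses. This gives a group $G(x)\subseteq U(x)\cap C_0$ for which conclusion 1 holds with any $R\subseteq I''$.

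Partition $Y\setminus C_0$ according to the box of $x$ and the group $G(x)$. Since $G(x)\subseteq C_0$, there are $2^{O(K^4)}$ classes.

**c) Choice of a rectangle.** Take a class $Y^*$, with group $G$. Cut the order of each $g\in G$ at the points of $Z$, and then further, so that each interval contains at most $|Y'|/(4K)$ points of $Y'$. This needs $O(K^2)$ intervals for each $g$. At least three quarters of the pairs in $Y^*\times Y'$ share none of these intervals. Specifying all the intervals of both coordinates partitions those pairs into $2^{O(K\log K)}$ rectangles $R\times R'$. In each rectangle, $R$, $R'$ and the singletons of $Z$ are pairwise separated by $G$.

Over all classes we obtain $V=2^{O(K^4)}$ disjoint rectangles covering at least half of $Y\times Y'$. Those of relative area at least $1/(4V)$ cover at least a quarter. In one of these, the pairs that are near or lie in $E$ have density at most $4(\eta+2\gamma)$. Since $G\subseteq U(x)$ for all $x\in R$, this rectangle satisfies conclusion 3.

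For conclusion 2, build the schedule greedily. The members of $G$ order $Z$ identically. So each member's favourite remaining item is $R$, $R'$ or the first remaining point of $Z$. List next an item that is the favourite of at least $K/3$ members, and take these members as its witnesses. □

### 5.3 The Tree of Groups

Each node $v$ of the tree has a *region* $R_v$, and each node other than the root has a group $G_v$. The region of the root is $X$. The groups *active* at $v$ are those of $v$, of its ancestors, and of the siblings of all these nodes. Each has $R_v$ as an item of its schedule.

An active group $G$ also has a *loss* $\ell_G(v)$, which is zero when the group is created. Writing $|v|$ for the depth of $v$, put

$$\Phi(v)=2(n-|v|)+\sum_{G\text{ active at }v}e^{\ell_G(v)/\Lambda}.$$

The first term allows for the two groups created at each level. Thus $\Phi=2n$ at the root, and $\Phi$ changes along a branch only when losses increase.

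**Definition 5.4 Construction of the Tree.** *A node $v$ is a leaf if $|v|=n$ or $\ln\Phi(v)\ge(\ln K)/(20\Lambda)$. Its region is then deleted from the schedules. Any other node is processed as follows.*

1. *Take $Y_0,Y_1\subseteq R_v$, of relative size $2^{-O(K^2)}$, separated by all active groups. For a value $\theta_v\in\{e^{-2^r}\mid1\le r\le r_0\}$ specified below, apply the $\theta_v$-rule in every active schedule, with $I'=Y_0$ and $I''=Y_1$. If $Y_j$ retains a fraction $f$ of the witnesses in $G$, put $\ell_G(vj)=\ell_G(v)+\ln(1/f)$.*
2. *Apply Proposition 5.4 to $(Y_0,Y_1)$ with $E=\emptyset$, obtaining $G_{v0}$, $R$ and $R'$. Apply it again to $(R',R)$, now including $G_{v0}$ among the groups and taking for $E$ the transposed pairs from conclusion 3. This gives $G_{v1}$ and regions $R_{v1}\subseteq R'$ and $R_{v0}\subseteq R$.*
3. *Say that $x\in R_{v0}$ and $y\in R_{v1}$ conflict if $x$ prefers $y$ to some point of $G_{v0}$, or $y$ prefers $x$ to some point of $G_{v1}$. Remove from $R_{v0}$ the points that conflict with more than a fraction $80\gamma$ of $R_{v1}$, and process $v0$ recursively.*
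4. *Remove from $R_{v1}$ the points that conflict with a member of a group strictly below $v0$, and process $v1$ recursively.*

**Proposition 5.5** *The construction can be carried out, and the $\theta_v$ can be chosen so that the tree has at least $K^{r_0/640}$ leaves.*

**Proof: a) The hypotheses of Proposition 5.4 hold.** Conflicts have density at most $4(8\gamma+2\gamma)=40\gamma$, so step 3 removes at most half of $R_{v0}$. Step 4 removes at most a fraction $80\gamma K2^{n+1}\le1/2$ of $R_{v1}$. A region therefore shrinks by a factor of $2^{O(K^4)}$ per level. Since $|X|=2^{K^6/4}$ and $n=K^{o(1)}$, all the sets involved have more than $2^{K^5}$ points.

At an internal node every loss is below $(\ln K)/20$, and step 1 adds at most $\Lambda$. A region starts with at least $K/3$ witnesses in a new group, and installations along a branch retain at least a fraction $(1-1/n)^n\ge1/4$. The witness sets needed in step 2 thus have size at least $K^{0.95}e^{-\Lambda}/12\ge K^{0.9}$.

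**b) Choice of $\theta_v$.** For a candidate $\theta=e^{-2^r}$, move to $v0$ with probability $\theta$, and otherwise to $v1$. Consider an active group in which a fraction $q$ of the witnesses of $R_v$ prefer $Y_0$.

If $q\ge\theta$, its term in $\Phi$ changes only at $v0$, by the factor $q^{-1/\Lambda}\le1+2\ln(1/q)/\Lambda$. If $q<\theta$, it changes only at $v1$, by the factor $(1-q)^{-1/\Lambda}\le1+4\theta/\Lambda$. Divide the expected relative increase by $\theta\ln(1/\theta)=\theta2^r$, and sum over $r$. The total is at most

$$\frac1\Lambda\Big(\sum_{r:\,2^r\ge\ln(1/q)}\frac{2\ln(1/q)}{2^r}+\sum_{r\ge1}\frac4{2^r}\Big)\le\frac8\Lambda .$$

Average over the groups, weighting each by its share of $\Phi(v)$. Since $\ln(1+y)\le y$, one of the $r_0$ candidates satisfies

$$\mathbb E\ln\Phi(\text{child})-\ln\Phi(v)\le\frac{8H(\theta_v)}{r_0\Lambda}, \tag{3}$$

where $H(\theta)\ge\theta\ln(1/\theta)$ is the binary entropy in nats. We take this candidate as $\theta_v$.

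**c) Counting the leaves.** Follow these random moves from the root to a leaf. By the chain rule, the leaf has entropy $\mathcal H=\mathbb E\sum_vH(\theta_v)$, where the sum is over the internal nodes visited. The tree has at least $e^{\mathcal H}$ leaves.

If the walk reaches depth $n$ with probability at least $1/2$, then $\mathcal H\ge ne^{-\Lambda}/2\ge e^\Lambda/2\ge r_0\ln K$. Otherwise, with probability at least $1/2$, the quantity $\ln\Phi$ rises by at least

$$\frac{\ln K}{20\Lambda}-\ln(2n)\ge\frac{\ln K}{40\Lambda}.$$

It never falls, so summing (3) along the walk gives $\mathcal H\ge r_0(\ln K)/640$. □

The finished tree has two properties that we use below.

- **(T1)** If two groups are active at a common node, then every point of either is a singleton item, with at least $k_0$ witnesses, in the schedule of the other. This follows from conclusions 1 and 2 of Proposition 5.4, applied when the later group was installed.
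- **(T2)** Let $z,z'$ be siblings. If $x$ belongs to a group strictly below $z$, and $y$ to a group strictly below $z'$, then $x$ prefers all of $G_z$ to $y$. This follows from step 4.

### 5.4 Sample Complexity of Selective Learners

**Theorem 5.6 Case Complexity of an Arbitrary Measure.** *There are constants $c,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, all $N\ge\epsilon^{-6}$ and every similarity measure $\sigma$ on $D_N$,*

$$b_\sigma(M_{N,1},\epsilon)\ge(1/\epsilon)^{c\log\log(1/\epsilon)}.$$

**Proof:** Let $K$ be the largest power of two not exceeding $\epsilon^{-1/2}$. By setting surplus bits to zero, we may assume that $N=K^{12}$. If there is a star, Proposition 5.2 suffices. Otherwise take the tree of Proposition 5.5.

**a) The target.** Say that bit $i$ *spoils* a leaf if it is constant on one of the witness sets in (T1) for the groups active at that leaf. There are at most $4n^2K$ such sets. By Proposition 5.1, at most $4n^2K^7\le N/2$ bits spoil any given leaf. Hence some bit $i$ leaves $M\ge K^{r_0/640}/2$ leaves unspoilt. Take the target $x\mapsto x_i$, and keep only the branches leading to these leaves.

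**b) The distribution.** To draw from $\mu$, choose one of the $M$ leaves uniformly, and then a uniform point from the groups on its branch. If a fraction $f(u)$ of these leaves lie at or below a node $u$, each point of $G_u$ has mass at least $f(u)/(nK)$.

**c) The error.** Let $B\subseteq\operatorname{supp}\mu$ with $1\le|B|\le M/2$. At least half of the leaves have a group that $B$ misses. On each such branch, take the first non-root node $u$ whose group $B$ misses. These nodes are incomparable and satisfy $\sum f(u)\ge1/2$. We claim that each of their groups contains a misclassified point.

Fix such a node $u$. By (T1), a point of $B$ absent from the schedule of $G_u$ lies in a group strictly below the sibling of some non-root proper ancestor $z$ of $u$. Now $B$ meets $G_z$. By (T2), that point is not the nearest neighbour of any member of $G_u$.

So all members of $G_u$ have scheduled nearest neighbours. Let $y$ be the first point of $B$ in the schedule, and suppose that $y\in G_w$. All witnesses of $y$ receive the label of $y$. Both $G_u$ and $G_w$ are active at $u$ or at $w$, and hence at an unspoilt leaf. The witnesses of $y$ therefore include both labels, which proves the claim.

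It follows that $er_\mu(h_B,t)\ge1/(2nK)>K^{-2}\ge\epsilon$. Thus $b_\sigma(M_{N,1},\epsilon)>M/2$, and $r_0=\Theta(\log\log K)$ gives the result. □

**Corollary 5.7** *No selective learner learns $M_{N,1}$, or any class containing it, with sample complexity polynomial in $N$, $1/\epsilon$ and $1/\delta$. This holds even if its measure depends on $N$, $\epsilon$ and $\delta$.*

**Proof:** At $\epsilon=N^{-1/6}$, Theorem 5.6 and Proposition 3.1 show that $N^{\Omega(\log\log N)}$ examples are needed. □

## 6 Conclusions

For monomials, the three ways of running a case memory are now separated.

| What the learner may do | Sample complexity |
|---|---|
| Store every case under a fixed measure | $2^{\Omega(N)}$ for every measure, already at constant accuracy |
| Select cases under a fixed measure | $2^{O(\log^4N/\epsilon)}$ for one metric, but never polynomial in $N$ and $1/\epsilon$ |
| Adjust the measure | Polynomial, by simulating the standard monomial algorithm [GB95, §6] |

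Theorem 4.5 shows that the choice of cases can carry the whole of the knowledge about a particular target, even when an adversary supplies the cases. The measure needs to know only the features from which targets are built. Theorem 5.6 gives a precise sense in which the emphasis of [WG94] and [GB95] on learning the measure was nevertheless right. The obstruction is one of representation, since it applies even to a selector that knows both the target and the distribution.

The two bounds do not match. We do not know whether polynomially many examples suffice at each fixed accuracy, or whether the exponential dependence on $1/\epsilon$ is necessary. We have not extended the lower bound to tie-breaking that consults the labels. Finally, $\sigma_F$ is obtained by the probabilistic method and the constants are large. It would be useful to know whether a simple, explicit metric has the same power.

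## References

[AA91] M K Albert and D W Aha. Analyses of instance-based learning algorithms. In *AAAI-91*, pages 553–558, 1991.

[AKA91] D W Aha, D Kibler, and M K Albert. Instance-based learning algorithms. *Machine Learning*, 6:37–66, 1991.

[Ant26] M Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

[BEHW87] A Blumer, A Ehrenfeucht, D Haussler, and M K Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[Blu92] A Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42:183–185, 1992.

[EH89] A Ehrenfeucht and D Haussler. Learning decision trees from random examples. *Information and Computation*, 82:231–246, 1989.

[ES35] P Erdős and G Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[GB95] A D Griffiths and D G Bridge. Inductive bias in case-based reasoning systems. Report, University of York, July 1995.

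[GB97] A D Griffiths and D G Bridge. PAC analyses of a 'similarity learning' IBL algorithm. In *ICCBR-97*. Springer, 1997.

[GJLS97] C Globig, K P Jantke, S Lange, and Y Sakakibara. On case-based learnability of languages. *New Generation Computing*, 15(1), 1997.

[GKN14] L-A Gottlieb, A Kontorovich, and P Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368, 2014.

[GL94] C Globig and S Lange. On case-based representability and learnability of languages. In *ALT-94*. Springer, 1994.

[Har68] P E Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14:515–516, 1968.

[HLT20] P Hajnal, Z Liu, and G Turán. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.

[KSW17] A Kontorovich, S Sabato, and R Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. arXiv:1705.08184, 2017.

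[KT74] A V Kuznetsov and B S Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2):52–60, 1974.

[LI93] P Langley and W Iba. Average-case analysis of a nearest neighbour algorithm. In *IJCAI-93*, pages 889–894, 1993.

[Riv87] R L Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

[WG94] S Wess and C Globig. Case-based and symbolic classification algorithms: a case study using version space. In *Topics in Case-Based Reasoning*, LNCS 837, pages 77–91. Springer, 1994.
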